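# Deciding One Hypothesis Is Almost as Hard as Identifying the State

Claude

*Autonomous unpublished manuscript*

## Abstract

Possibilistic discovery aims its experiments at hypotheses, which are subsets of a state space, rather than at the state itself. We ask how many experiments this can save. For arbitrary observation laws and adaptive designs over $m$ actions, we prove that identifying the state costs at most $O((\log\log m)^2)$ times as much as deciding the hardest single hypothesis. At least half of all hypotheses are within a constant factor of the hardest. The bound depends neither on the noise nor on the number of states, whereas the standard reduction loses the logarithm of the number of states. A factor $\log\log m$ is unavoidable, and it is the exact order for noiseless experiments. Consequently, for at least half of all binary background contours, an abductive stopping certificate costs nearly as much as full identification.

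## 1 Introduction

Autonomous discovery systems propose hypotheses and choose experiments to settle them. In the framework of Yang et al. (2026), a hypothesis is a set of states, certified once every state outside it has been excluded. Their *possibility frontier search* spends its experiments on pairs of states that a promising hypothesis separates. It turns to all pairs only when no such hypothesis is open. The attraction is that one need not find the true state in order to learn something about it.

How many experiments does aiming at a hypothesis save? For a well-chosen hypothesis the saving can be arbitrarily large. In open-ended discovery, however, the generator and the background knowledge may single out any subset of the state space $\Theta$. A verdict on that subset is one bit, while the state takes $\log_2|\Theta|$ bits. One might therefore expect models in which every hypothesis is much cheaper than the state.

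Prior work treats noiseless membership queries. There, Arunachalam et al. (2026) show that the two costs agree up to a constant for quantum algorithms, but not for randomized ones. We know of no earlier upper bound for noisy experiments beyond the standard factor $O(\log|\Theta|)$.

**Contributions.** We bound the ratio by $O((\log\log m)^2)$ in every finite model with $m$ actions (Theorem 1). We determine its worst case, $\Theta(\log\log m)$, for noiseless models (Theorem 2). We then derive a lower bound for abductive stopping that holds for every generator and design (Corollary 1). The main tool is a leakage theorem: among many similar states, no test of a random hypothesis can learn only the bit it was asked for (Theorem 3).

## 2 Setup and Background

### 2.1 Problem Setting

**Ground truth.** The unknown state $\theta$ lies in a finite set $\Theta$ with $|\Theta|\ge2$. In round $t$ a procedure chooses an action $A_t$ from a set $\mathcal A$ of size $m$ and observes a fresh outcome $Y_t\sim P_\theta^{A_t}$. Procedures may be adaptive and randomized. The observation laws are arbitrary, except that every two states differ under some action.

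**Two budgets.** For $H\subseteq\Theta$, let $N(H)$ be the fewest rounds in which a procedure decides whether $\theta\in H$, correctly with probability at least $2/3$ under every state. Let
$$N_{\rm hyp}:=\max_{H\subseteq\Theta}N(H).$$
Each hypothesis may use its own design. Define $N_{\rm id}$ in the same way for the task of outputting $\theta$. Clearly $1\le N_{\rm hyp}\le N_{\rm id}<\infty$.

**Notation.** Put $\ell:=\ln\ln(16m)$. The letters $c,C$ denote positive universal constants. We write $s_H=2\cdot\mathbf 1_H-1$ and $h^2(p,q)=\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$.

### 2.2 Background

**Abductive stopping.** Yang et al. (2026) maintain a version space $V_t$ of unexcluded states and fix a background contour $\pi^K:\Theta\to[0,1]$. The utility $U_t$ is the largest value of $\min_H\pi^K$ over certified hypotheses $H\supseteq V_t\ne\varnothing$. Their stopping certificate requires a certified hypothesis and $\max_{V_t}\pi^K-U_t\le\varepsilon$. It therefore implies
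$$V_t\neq\varnothing,\qquad \max_{V_t}\pi^K-\min_{V_t}\pi^K\le\varepsilon.\tag{1}$$

**Frontier design.** For a discrepancy $d_A\ge0$ and a set $\mathcal P$ of ordered pairs, their design attains
$$\Gamma(\mathcal P)=\max_{\rho}\min_{(\theta,\vartheta)\in\mathcal P}\sum_A\rho(A)d_A(\theta,\vartheta),$$
where $\rho$ ranges over distributions on $\mathcal A$. Let $\Gamma_{\rm all}$ be the value for all distinct pairs. For this one-step criterion our question has a short answer.

**Proposition 1 (Hardest frontier).** $\Gamma_{\rm all}\le\min_{\varnothing\ne H\ne\Theta}\Gamma(H\times H^c)\le4\Gamma_{\rm all}$.

*Proof.* Removing pairs cannot lower $\Gamma$. By duality, some distribution $w$ on distinct pairs has $\max_A\mathbb E_w d_A=\Gamma_{\rm all}$. A uniformly random $H$ has $\mathbb E\,w(H\times H^c)=1/4$. Choose $H$ attaining at least this mass, and condition $w$ on $H\times H^c$. ∎

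This does not compare the budgets. The criterion ignores both adaptivity and the number of states that must be excluded.

## 3 The Cost of One Hypothesis

### 3.1 Identification versus Decision

**Theorem 1 (Identification from decision).** In every model,
$$N_{\rm id}\le C\,N_{\rm hyp}\;\ell\,\ln\!\Big(2+\frac{\ln\min\{N_{\rm hyp},m\}}{\ell}\Big).$$
In particular, $N_{\rm id}\le C\ell^2N_{\rm hyp}$.

The proof is in §4. The all-subsets example shows that one factor $\ell$ is needed at every signal strength.

**Proposition 2 (Unavoidable gap).** For all integers $m\ge16$ and $N\ge1$, some Gaussian model with $m$ actions has $N_{\rm hyp}\le N$ and $N_{\rm id}\ge c\ell N$. Some noiseless model has $N_{\rm hyp}=1$ and $N_{\rm id}\ge c\ell$.

*Proof.* Take $n=\lfloor\log_2m\rfloor$ states and one action for each $A\subseteq\Theta$, adding duplicates to reach $m$. Let $Y\sim\mathcal N(N^{-1/2}\mathbf 1\{\theta\in A\},1)$. Repeating the action $A=H$ for $N$ rounds decides $H$ with error $\Phi(-1/2)<1/3$. Each round yields at most $1/(8N)$ nats about a uniform state. By Fano's inequality, identification needs $\frac23\ln n-\ln2\ge\frac16\ln n$ nats. Without noise, one round decides $H$, and each round yields at most $\ln2$ nats. ∎

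**Theorem 2 (Noiseless experiments).** If the state and the action determine the outcome, then
$$N_{\rm id}\le CN_{\rm hyp}\Big(1+\frac{\ell}{\ln(2N_{\rm hyp})}\Big).$$

The proof is in Appendix A.4.

**Interpretation.** The largest ratio $N_{\rm id}/N_{\rm hyp}$ lies between $c\ell$ and $C\ell^2$. It has order exactly $\ell$ among noiseless models, and among models where $N_{\rm hyp}$ is at most a fixed power of $\log m$. For noiseless models the ratio is bounded once $N_{\rm hyp}$ exceeds a fixed positive power of $\log m$.

### 3.2 Consequences for Discovery

**Corollary 1 (Typical hypotheses and backgrounds).** At least half of all $H\subseteq\Theta$ satisfy $N(H)\ge cN_{\rm hyp}$. Fix such an $H$, let $\pi^K=\mathbf 1_H$, and let $\varepsilon<1$. Suppose that under every state, with probability at least $2/3$, a discovery procedure reaches its stopping certificate at a time $t\le T$ with $\theta\in V_t$. Then $T\ge cN_{\rm id}/\ell^2$, whatever its generator, evidence and design.

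*Proof.* Suppose more than half of all hypotheses have $N(\cdot)\le N$. For any $H$, some $H'$ then has both $H'$ and $H\triangle H'$ among them. Amplifying these two tests decides $H$, so $N_{\rm hyp}\le CN$. This proves the first claim. By (1), a stopping certificate places $V_t$ on one side of $H$. Hence $T\ge N(H)$, and Theorem 1 applies. ∎

The factor $\ell^2$ does not multiply the cost of high confidence. Let $\bar N_\delta(H)$ and $\bar N_{{\rm id},\delta}$ be the least worst-case expected numbers of rounds at error probability $\delta$.

**Corollary 2 (Small error levels).** For $\delta\le1/3$,
$$\bar N_{{\rm id},\delta}\le\tfrac94\max_H\bar N_\delta(H)+C\ell^2N_{\rm hyp}.$$

*Proof.* Guess the state using Theorem 1, test the guessed singleton at level $\delta$, and repeat until a guess is accepted. An attempt accepts the truth with probability at least $4/9$ and a false state with probability at most $\delta/3$. ∎

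## 4 Identification from Hypothesis Tests

### 4.1 Probes

Appendix A.1 reduces the problem to the following normal form. Outcome sets are finite, with mass functions $p_x^A$. Every $H$ has a test with error at most $1/100$ that uses exactly $k$ rounds, where $k\le2m$ and $k\asymp\min\{N_{\rm hyp},m\}$. We call one run of such a test a *probe*. Any $k$ rounds of the normal form cost $O(N_{\rm hyp})$ original rounds.

Fix $\lambda:=C_0\ln(2m)$ for a large universal $C_0$, so that $\ln\lambda\asymp\ell$.

**Lemma 1 (Basic reductions).**

(a) For any labeling of the states with $q$ labels, $O(\ln 2q)$ probes find the label of $\theta$ with probability at least $0.92$.

(b) Suppose that under every prior on $S$, some $T$-round procedure succeeds with probability at least $p$. Then for each $p'<p$, one $T$-round procedure succeeds with probability at least $p'$ under every $\theta\in S$.

(c) Suppose that under every prior on $S$, some $T$-round procedure outputs a member of a fixed set family, and the output contains $\theta$ with probability at least $0.4$. Then one procedure outputs a member containing $\theta$ with probability at least $1-1/\lambda$, in $O(T+k\ell)$ expected rounds, under every $\theta\in S$.

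The proof is in Appendix A.2. Part (a) with $q=|\Theta|$ is the standard reduction.

### 4.2 Shortlist, Thin and Knock Out

Distant states are cheap to tell apart directly. The obstacle is a large group of nearby states. Define
$$\operatorname{dist}(x,x')=\sqrt k\,\max_Ah(p_x^A,p_{x'}^A),\qquad \Lambda(\mathcal X)=1+\operatorname{diam}(\mathcal X)^2.$$
The *crowding* of a set $S$ is
$$\operatorname{cr}(S)=\max_{\varnothing\ne\mathcal X\subseteq S}\frac{|\mathcal X|}{\Lambda(\mathcal X)},\qquad\operatorname{cr}(\varnothing)=0.$$

**Lemma 2 (Shortlist).** Under every prior, $O(\ell)$ probes produce a set of at most $k$ states that contains $\theta$ with probability at least $0.4$.

**Lemma 3 (Thinning).** There is a universal $C_2\ge1$ with the following property. Let $|S|\le k$ and $\operatorname{cr}(S)\le\chi$, where $\chi\ge\lambda^{C_2}$. Under every prior on $S$, $O(\ell)$ probes produce $S'\subseteq S$ with $\operatorname{cr}(S')\le\chi^{3/4}$ that contains $\theta$ with probability at least $0.4$.

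**Lemma 4 (Knockout).** If $|S|\le k$ and $\operatorname{cr}(S)\le\lambda^{C_2}$, then $O(k\ell)$ rounds identify any $\theta\in S$ with probability at least $0.4$.

The proofs are in Appendices A.3 and B.

**Algorithm 1.** Run each stage through Lemma 1(c).

1. Obtain $S$ from Lemma 2 and set $\chi\leftarrow k$.
2. While $\chi\ge\lambda^{C_2}$, thin $S$ by Lemma 3 and set $\chi\leftarrow\chi^{3/4}$.
3. Return the state found by Lemma 4.

### 4.3 Theoretical Analysis

*Proof of Theorem 1.* Each thinning multiplies $\ln\chi$ by $3/4$. So there are $n_*=O(\ln(2+\ln k/\ell))$ stages, and $n_*\le\lambda/6$ for large $C_0$. Some stage loses $\theta$ with probability at most $n_*/\lambda\le1/6$. The stages that start with $\theta\in S$ have total expected cost $O(n_*k\ell)$. Stop the algorithm at six times this bound. By Markov's inequality, this adds at most $1/6$ to the error. ∎

**Leakage.** Lemma 3 rests on the next theorem. For an integer $M\ge2$, define
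$$D_M(p\,\|\,q)=\mathrm{KL}\Big(p\,\Big\|\,\frac{p+Mq}{M+1}\Big).$$
Under this divergence, one outcome contributes at most $\ln(M+1)$.

**Theorem 3 (Leakage of a random test).** There is a universal $c_0>0$ with the following property. Let $|\mathcal X|\le k$ and $J:=c_0\ln M/\ln\lambda\ge1$. Let $\nu$ be a distribution on $\mathcal X$ with
$$\max_x\nu(x)\le\frac1{M^2\Lambda(\mathcal X)}.$$
Draw $\theta\sim\nu$ and probe an independent, uniformly random $H\subseteq\Theta$. Before each outcome, choose *decoys* $\vartheta_{t,1},\dots,\vartheta_{t,M}\in\mathcal X$ by any randomized rule based on the observable past. Put
$$q_t=\frac1M\sum_{i=1}^Mp^{A_t}_{\vartheta_{t,i}},\qquad c_t(x)=D_M(p_x^{A_t}\|q_t),\qquad Q(x)=\sum_{t=1}^kc_t(x).$$
Then $\mathbb P(Q(\theta)>J)\ge1/2$.

The proof is in Appendix C. If $Q(\theta)$ were small, the likelihood ratio would be close to a polynomial of degree $O(J)$ in the one-step increments. We replace the factors of each term, from last to first, by sparse random substitutes. Each replacement preserves the correlation with $H$, and multiplies the information retained about $H$ by only a power of $\lambda$. In the end too little information remains to predict a random hypothesis.

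### 4.4 Related Work

**Discovery and active testing.** Yang et al. (2026) bound the recovery time of frontier search under an assumed information rate. Chernoff (1959) and Naghshvar and Javidi (2013) optimize the design for a given testing problem. We compare all testing problems on one model.

**Learning versus deciding.** The closest work is the Booleanization theorem of Arunachalam et al. (2026). They already show that the constant-factor statement fails for randomized queries, so we do not claim the existence of a gap as new. Lemma 2 adapts the usual counting argument for random properties, as in Buhrman et al. (2002). With Lemma 1(a) it gives the ratio $O(\log k+\ell)$, which reaches $\log m$ when signals are weak. Theorem 2 combines it with the greedy entropy argument of Arunachalam et al. (2021).

**Noisy decision trees.** Girish et al. (2021) bound the Fourier growth of the noisy decision trees of Ben-David and Blais (2020), losing a power of a logarithm per degree. Theorem 3 has a similar loss. Their trees observe noisy bits and have a cost bounded along every path. Here outcomes are arbitrary, and a typical path may have a very large cost under false states.

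**Borrowed techniques.** The substitutes combine Maurey's sampling method (Pisier, 1981) with the entropy bound for enlarging a filtration (Yor, 1985). The decoys use the exchangeability behind contrastive information bounds (van den Oord et al., 2018). We also use the Rademacher–Menshov dyadic decomposition and the entropic proof of Chang's inequality (Impagliazzo et al., 2014).

## 5 Conclusion and limitation

Aiming experiments at a typical hypothesis saves at most a factor $O((\log\log m)^2)$ over identifying the state. Larger savings must come from structure in the hypotheses or the background contour. We have not closed the gap between $\log\log m$ and its square for general noisy models. Our budgets are worst-case over a finite state space, and the reduction is not computationally efficient.

# Supplements

## A Probes and Lists

### A.1 The normal form

Majority voting gives each hypothesis a test with error at most $1/200$ and $k_1\asymp N_{\rm hyp}$ rounds. If $k_1\le2m$, set $k=k_1$. Otherwise treat $b=\lceil k_1/m\rceil$ repetitions of an action as one round. A test that stores unused outcomes needs at most $k_1/b+m\le2m$ such rounds. Set $k=2m$, and note that $kb\le3k_1$.

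For each action, take densities with respect to the average of the laws of all states. These densities are bounded. Partition the outcomes into finitely many cells on which each density varies by at most $1/(200k)$, and observe only the cell. Resampling from the average law within the cell reproduces every law to within $1/(200k)$ in total variation. Each test therefore still has error at most $1/100$.

### A.2 Proof of Lemma 1

(a) By the Gilbert–Varshamov bound, there is a binary code with $q$ words, length $O(\ln2q)$ and relative distance at least $1/4$. Each coordinate of the encoded label defines a hypothesis. Probe them all and decode to the nearest word. Failure requires at least $1/8$ of the verdicts to be wrong. By Markov's inequality this has probability at most $0.08$.

(b) The vectors of success probabilities form a convex subset of $\mathbb R^S$. If it missed $[p',\infty)^S$, a separating hyperplane would give a prior under which every procedure succeeds with probability at most $p'$.

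(c) By (b), one procedure succeeds with probability at least $1/3$ under every $\theta\in S$. Test whether its output contains $\theta$ by a majority of $O(\ell)$ probes, with error at most $1/(4\lambda)$. Repeat until an output is accepted. An attempt accepts a correct output with probability at least $1/4$ and an incorrect one with probability at most $1/(4\lambda)$. ∎

### A.3 Proof of Lemma 2

Put $n_0=800(k\ln m+6)$. We first show that one probe gives a list of at most $n_0$ states that contains $\theta$ with probability at least $0.92$.

The posterior after a $k$-round record does not depend on the policy that produced the record. List the states with posterior at least $1/n_0$, and let $\nu$ be the restriction of the posterior to the other states. Call the record *unbalanced* for $H$ if $|\nu(H)-\nu(H^c)|>1/20$. Since $\sum_x\nu(x)^2\le1/n_0$, Hoeffding's inequality shows that a fixed record is unbalanced for a random $H$ with probability at most $2e^{-n_0/800}$.

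Hence, for some $H$, the record produced by uniformly random actions is unbalanced with at most this probability. Any other policy raises the probability of a record by at most the factor $m^k$. So the probe of $H$ gives an unbalanced record with probability at most $2e^{-6}<0.01$.

Given the record, the probe errs with probability at least $\min\{\nu(H),\nu(H^c)\}$. The list therefore misses $\theta$ with probability
$$\mathbb E\,\nu(\Theta)\le2\cdot0.01+0.05+0.01=0.08.$$

Finally, split the list into $O(\lambda)$ parts of size at most $k$ and apply Lemma 1(a). ∎

### A.4 Proof of Theorem 2

Here $N_{\rm hyp}\le m$, so $k\asymp N_{\rm hyp}$, and the normal form is still noiseless. Fix a prior, obtain the list of at most $n_0$ states, and condition on it containing $\theta$.

Suppose no state has posterior above $0.9$. Then some $H$ has posterior mass in $[0.1,0.9]$. Run its probe with each action answered by its currently likeliest outcome. This verdict is independent of $\theta$, so it errs with probability at least $0.1$. If every likeliest outcome had probability above $1-1/(20k)$, the real probe would coincide with this run with probability at least $0.95$. It would then err with probability at least $0.05$, which is impossible.

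So some action has outcome entropy at least $\ln(20k)/(20k)$. Performing it lowers the expected posterior entropy by at least that amount. After at most $20k\ln n_0/\ln(20k)$ rounds in expectation, some state has posterior above $0.9$, and we output it. Truncating at $100$ times this bound leaves overall success probability at least $0.92\cdot0.99\cdot0.9>0.8$. Apply Lemma 1(b). ∎

## B Thinning and Knockout

### B.1 Proof of Lemma 3

**Clusters.** Put $R=\chi^{1/3}$. Repeatedly remove from $S$ a set $\mathcal X$ with $|\mathcal X|\ge R^2\Lambda(\mathcal X)$, choosing one of least diameter, until none remains. Call these sets *clusters*. The output $S'$ will consist of the remainder and at most $|\mathcal X|/R$ states from each cluster $\mathcal X$.

Let $F\subseteq S'$ have diameter $r$. Consider its points in the remainder or in clusters of diameter above $r$. They were all available when the first such cluster was chosen, or at the end if there is none. So they number fewer than $R^2\Lambda(F)$.

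The clusters of diameter at most $r$ that meet $F$ have a union of diameter at most $3r$. This union has at most $9R^3\Lambda(F)$ points, of which a fraction at most $1/R$ is kept. Thus $\operatorname{cr}(S')\le10R^2\le\chi^{3/4}$ for large $C_2$.

**Procedure.** Probe $n$ independent, uniformly random hypotheses, using $T=nk$ rounds. Fix a cluster $\mathcal X$ of positive prior mass and condition on $\theta\in\mathcal X$. Let $\mu_t$ be the resulting posterior, and put $\gamma=10R/|\mathcal X|$. Keep the states with $\mu_T(x)\ge\gamma/10$. There are at most $|\mathcal X|/R$ of them. Nothing is kept from a cluster of posterior mass zero.

Let $W_t=\{x\in\mathcal X:\mu_s(x)\le\gamma\text{ for all }s\le t\}$, and let $\tau$ be the first $t\ge0$ with $\theta\notin W_t$. Under state $x$, the process $1/\mu_t(x)$ is a nonnegative supermartingale. So, given $\tau\le T$, the truth is kept with probability at least $0.9$. It suffices to show that $\mathbb P(\tau\le T)>1/2$ for some $n=O(\ell)$ that does not depend on the cluster.

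**Total leakage is small.** Put $M=\lfloor\sqrt{R/40}\rfloor$. For the analysis only, draw the decoys of round $t$ independently from $\mu_{t-1}(\cdot\mid W_{t-1})$, or arbitrarily if this is undefined. Set
$$\bar q_t=\sum_x\mu_{t-1}(x)p_x^{A_t},\qquad q_t^+=\frac{p_\theta^{A_t}+Mq_t}{M+1},\qquad X_t=\ln\frac{p_\theta^{A_t}(Y_t)}{q_t^+(Y_t)}.$$
Given $\theta$ and everything before $Y_t$, the mean of $X_t$ is $c_t(\theta)$. Always $X_t\le\ln(M+1)$, and by Bayes' rule
$$X_t\le\ln\frac{\mu_t(\theta)}{\mu_{t-1}(\theta)}+\Big(\frac{\bar q_t(Y_t)}{q_t^+(Y_t)}-1\Big).$$
We use the first bound at $t=\tau$ and the second for $t<\tau$.

The logarithms telescope to at most $\ln(1+\gamma/\mu_0(\theta))$. By Jensen's inequality, its mean is at most $\ln(1+10R)$.

Given the observable past and $\tau\ge t$, the truth and the new decoys are exchangeable. So $\bar q_t(Y_t)/q_t^+(Y_t)$ has conditional mean at most one. The bracket times $\mathbf 1\{t<\tau\}$ therefore has mean at most $\mathbb P(\tau\ge t)-\mathbb P(\tau>t)$. Summing over $t$ gives
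$$\mathbb E\sum_{t\le\tau\wedge T}c_t(\theta)\le\ln(M+1)+\ln(1+10R)+1\le3\ln R.\tag{2}$$

**Each probe leaks.** For large $C_2$ we have $J\ge1$ and $\ln M\ge\frac13\ln R$. Suppose $\mathbb P(\tau>T)\ge1/2$. Consider a probe that starts after round $t$, and put $w=\mu_t(W_t)$. Then $\mathbb Ew=\mathbb P(\tau>t)\ge1/2$.

If $w\ge1/4$, the atoms of $\mu_t(\cdot\mid W_t)$ are at most $4\gamma\le1/(M^2\Lambda(\mathcal X))$, so Theorem 3 applies. Hence the probability that $\tau>t$ and this probe has $Q(\theta)>J$ is at least
$$\tfrac12\,\mathbb E[w\mathbf 1\{w\ge1/4\}]\ge\tfrac18.$$
All but at most one of the probes with these two properties finish by time $\tau$. By (2),
$$n/8\le1+3\ln R/J\le1+9c_0^{-1}\ln\lambda.$$
This fails for a suitable $n=O(\ell)$. ∎

### B.2 Proof of Lemma 4

Put $\chi=\lambda^{C_2}$, $q=\lceil30\chi\lambda^2\rceil$ and $s_0=\lceil\log_2(2k^2q)\rceil$. Give the states of $S$ independent uniform labels from $\{1,\dots,q\}$. A binomial variable $X$ satisfies $\mathbb P(X\ge u)\le2^{-u}$ for $u\ge6\,\mathbb EX$, and $S$ has at most $k^2$ distinct balls. So for some labeling, each class meets each ball $\mathcal B$ in fewer than $\max\{6|\mathcal B|/q,s_0\}$ points.

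Let $F$ lie in one class, with size $s\ge s_0$ and diameter $r$. It lies in a ball of radius $r$, so $s<6\chi(1+4r^2)/q$. Hence $r^2\ge s\lambda^2$.

Find the class of $\theta$ by Lemma 1(a). While $s\ge s_0$ candidates remain, two of them have $h^2\ge s\lambda^2/k$ under some action. Repeat that action $n=\lceil2k/(s\lambda)\rceil$ times and discard the candidate with the smaller likelihood, breaking ties arbitrarily. The Bhattacharyya bound shows that this discards $\theta$ with probability at most $(1-h^2/2)^n\le e^{-\lambda}\le1/(100k)$.

These comparisons use at most $k+2k(1+\ln k)/\lambda\le2k$ rounds. Apply Lemma 1(a) to the fewer than $s_0$ survivors. The total cost is $O(k\ell)$, and the total error is at most $0.17$. ∎

## C Leakage of a Random Test

### C.1 Tools

**Divergences.** With $\psi(u)=u\ln u-u+1\ge0$, we have $\mathrm{KL}(p\|q)=\sum q\,\psi(p/q)$. Pointwise comparison gives
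$$h^2(p,q)\le\mathrm{KL}(p\|q),\qquad\sum p\ln_+\frac{p}{eq}\le\mathrm{KL}(p\|q).\tag{3}$$
Decompose $u=1+\sum_{i\ge0}f_i(u)$, where
$$f_0(u)=u\mathbf 1\{u\le2\}-1,\qquad f_i(u)=u\mathbf 1\{2^i<u\le2^{i+1}\}\quad(i\ge1).$$

**Lemma 5 (Increment bounds).** Let $L=p/q\in[0,\infty]$ and $D=D_M(p\|q)$. Then

(a) $D\le C(\ln M)\,h^2(p,q)$;

(b) $\sum_{L>2}p\,\ln\min\{L,M\}\le CD$;

(c) $|\mathbb E_qf_0(L)|+\mathbb E_qf_0(L)^2+\sum_{i\ge1}\mathbb E_qf_i(L)\le CD$.

*Proof.* Let $q^+=(p+Mq)/(M+1)$ and $L^+=p/q^+=(M+1)L/(M+L)$. Then $D=\sum q^+\psi(L^+)$.

For (a), use $L^+\le M+1$, the inequality $\psi(u)\le C(1+\ln_+u)(\sqrt u-1)^2$, and $h^2(p,q^+)\le h^2(p,q)$.

For (b), $L>2$ implies $L^+\ge3/2$ and $L^+\ge\sqrt{\min\{L,M\}}$. Also $\psi(u)\ge cu\ln u$ for $u\ge3/2$.

For (c), the first and third terms are at most $\sum_{L>2}p$. So is the part of the second term with $L>2$, and (b) bounds this sum. Where $L\le2$, we have $q^+\ge q/2$, $|L^+-1|\ge|L-1|/2$ and $\psi(L^+)\ge(L^+-1)^2/4$. ∎

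**Sparse messages.** Write $\mathsf I$ for mutual information. Suppose that, given a variable $W$, messages $\omega_1,\dots,\omega_k$ are independent with laws $P_t$, and each may be empty. For any fixed subprobability $\varrho$ on nonempty messages,
$$\mathsf I(\omega_{1:k};W)\le1+\mathbb E\sum_{t:\,\omega_t\text{ nonempty}}\ln\frac{kP_t(\omega_t)}{\varrho(\omega_t)}.\tag{4}$$
Indeed, mutual information is at most the mean divergence of the conditional law from any fixed subprobability. Take the product law whose factors give mass $k/(k+1)$ to the empty message and $\varrho/(k+1)$ to the others.

**Iterated sums.** For real sequences of length $k$, let
$$\mathrm{It}(w^1,\dots,w^r)=\sum_{t_1<\dots<t_r}w^1_{t_1}\cdots w^r_{t_r},$$
which equals $1$ when $r=0$. Pad sequences with zeros to the next power of two. Put $\|w\|_*^2=\sum_\Delta w(\Delta)^2$, where $\Delta$ runs over the dyadic intervals and $w(\Delta)=\sum_{t\in\Delta}w_t$. There are at most $\lambda$ dyadic levels.

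**Lemma 6 (Dyadic bound).** $|\mathrm{It}(w^1,\dots,w^r)|\le(2\sqrt\lambda)^r\prod_j\|w^j\|_*$.

*Proof.* Let $u_t=w'_t\sum_{s<t}w_s$. By induction it suffices to show that $\|u\|_*\le2\sqrt\lambda\|w\|_*\|w'\|_*$. Write $\Delta'_-$ and $\Delta'_+$ for the halves of a dyadic interval $\Delta'$ of length at least two. Then
$$u(\Delta)=w'(\Delta)\sum_{s<\min\Delta}w_s+\sum_{\Delta'\subseteq\Delta}w(\Delta'_-)w'(\Delta'_+).$$
A prefix is a disjoint union of at most $\lambda$ dyadic intervals, so its sum is at most $\sqrt\lambda\|w\|_*$ in absolute value. On each level, the absolute values of the second terms add up to at most $\|w\|_*\|w'\|_*$, by Cauchy–Schwarz. Each of the two parts thus has norm at most $\sqrt\lambda\|w\|_*\|w'\|_*$. ∎

**Martingale inequalities.** For Hilbert-valued martingale differences $\zeta_t$ and $p\ge2$, Burkholder (1988) gives
$$\Big\|\sum_t\zeta_t\Big\|_p\le(p-1)\Big\|\Big(\sum_t|\zeta_t|^2\Big)^{1/2}\Big\|_p.\tag{5}$$
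For variables $X_t\ge0$, a filtration $(\mathcal G_t)$ and $p\ge1$, the dual of Doob's maximal inequality is
$$\Big\|\sum_t\mathbb E[X_t\mid\mathcal G_{t-1}]\Big\|_p\le p\Big\|\sum_tX_t\Big\|_p.\tag{6}$$

### C.2 Proof of Theorem 3

Write $\Lambda=\Lambda(\mathcal X)$, and suppose for contradiction that $\mathbb P(Q(\theta)\le J)>1/2$. Since $\max\nu\ge1/k$, we have $M^2\Lambda\le k$. Taking $c_0\le1$ gives $M\ge\lambda$. By Lemma 5(a) and convexity of $h^2$, every $c_t(x)$ is at most $\lambda\Lambda/k$. Put
$$\xi=\lambda^2\Lambda/k\le1,\qquad B=20J\le\lambda.$$

Let $\sigma\in\{\pm1\}$ be the verdict of the probe. Let $\mathbb P_x$ be the law of the whole process under state $x$. Let $\mathbb P_0$ be its law when each $Y_t$ is drawn from $q_t$ instead, with the probe defined arbitrarily on otherwise impossible records. Under all these laws $H$ is uniform.

Let $\mathcal F_{t-1}$ contain $H$ and all actions, decoys and outcomes before $Y_t$. Let $\mathcal F=\mathcal F_k$ contain $Y_k$ as well. Put $L_t(x)=p_x^{A_t}(Y_t)/q_t(Y_t)$. Let $\tau_x$ be the last $t\in\{0,\dots,k\}$ with $\sum_{s\le t}c_s(x)\le B$. Then $\{t\le\tau_x\}\in\mathcal F_{t-1}$.

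**Step 1: a cutoff with a short description.** Mark each round independently with probability $\xi$, and set
$$\widehat Q(x)=\xi^{-1}\sum_{t\text{ marked}}c_t(x).$$
Let $G=\{x\in\mathcal X:\widehat Q(x)\le10J\}$, unless this set contains a state with $Q(x)>B$. In that case let $G=\varnothing$. Thus $x\in G$ implies $\tau_x=k$.

Each summand of $\widehat Q(x)$ is at most $1/\lambda$. Given $\mathcal F$, Chernoff's bound gives $\mathbb P(\widehat Q(x)\le Q(x)/2)\le e^{-\lambda Q(x)/8}$. So the exceptional case has probability at most $ke^{-\lambda}\le0.01$. Markov's inequality for $\widehat Q(\theta)$ now gives $\mathbb P(\theta\in G)\ge0.44$.

The summary $Z_0=(\sigma,G)$ is determined by two bits together with the actions and decoys of the marked rounds. By (4) with $\varrho$ uniform, these marked messages carry information at most
$$1+k\xi\ln(mk^{M+1})\le1+\lambda^3M\Lambda.\tag{7}$$
Hence $\mathsf I(Z_0;\mathcal F)\le\lambda^4M\Lambda$ under $\mathbb P_0$.

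**Step 2: reduction to one iterated sum.** Let $d=\lceil C_1J\rceil$ for a large universal $C_1$, and set $c_0=1/(80C_1)$. Then $\lambda^{40d}\le M$, and $d\le\log_2M\le\lambda/2$.

Define $i_t(x)=0$ if $L_t(x)\le2$, $i_t(x)=i$ if $2^i<L_t(x)\le2^{i+1}$ with $i\ge1$, and $i_t(x)=\infty$ if $L_t(x)=\infty$. Let $E_x=\{\sum_ti_t(x)\le d\}$. By Lemma 5(b),
$$\mathbb P_x(x\in G,\,E_x^c)\le\frac1d\,\mathbb E_x\sum_{t\le\tau_x}\min\{i_t(x),d\}\le\frac{CB}d\le0.1.$$
On $E_x$, the density of $\mathbb P_x$ with respect to $\mathbb P_0$ is $\prod_tL_t(x)$. The probe errs with probability at most $0.01$, so
$$\sum_x\nu(x)\,\mathbb E_0\Big[s_H(x)\,\sigma\,\mathbf 1_G(x)\,\mathbf 1_{E_x}\prod_tL_t(x)\Big]\ge0.44-0.1-0.02>0.3.\tag{8}$$

From now on we work under $\mathbb P_0$. Consider the polynomial
$$F_x(z,w)=\prod_{t\le\tau_x}\Big(1+z\sum_{i\ge0}w^if_i(L_t(x))\Big).$$
When $x\in G$, we have $F_x(1,w)=w^{\sum_ti_t(x)}\prod_tL_t(x)$. So $\mathbf 1_{E_x}\prod_tL_t(x)$ is then the sum of the coefficients of $z^rw^s$ over all $r$ and all $s\le d$.

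Let $|z|=2$ and $|w|=1$. Since $|1+\zeta|\le1+\operatorname{Re}\zeta+|\zeta|^2/2$, the $t$-th factor has modulus at most
$$1+(\operatorname{Re}z)f_0+2f_0^2+2\sum_{i\ge1}f_i.$$
By Lemma 5(c), its conditional mean is at most $e^{Cc_t(x)}$. Hence $\mathbb E_0|F_x(z,w)|\le e^{CB}$. By Cauchy's formula, the coefficient of $z^rw^s$ has $L^1$ norm at most $2^{-r}e^{CB}$. Dropping the terms with $r>d$ therefore changes (8) by at most $(d+1)2^{-d}e^{CB}\le0.1$.

What remains is a sum of terms $\mathrm{It}(f_{i_1},\dots,f_{i_r})$ over the words with $r\le d$ and $\sum_ji_j\le d$. There are $\binom{2d+1}d\le4^d$ such words. Dividing each $f_i$ by $2^{i+1}$ rescales a term by a factor of at most $4^d$. So for some word,
$$\Xi:=\sum_x\nu(x)\,\mathbb E_0\big[s_H(x)\,\sigma\,\mathbf 1_G(x)\,\mathrm{It}(g^r(x),\dots,g^1(x))\big]\ge0.2\cdot16^{-d}.\tag{9}$$
The factors are numbered from last to first. Each has the form $g^j_t(x)=2^{-i-1}f_i(L_t(x))$, with $i$ depending only on $j$. Put $\bar g^j_t=\mathbb E_0[g^j_t\mid\mathcal F_{t-1}]$. By Lemma 5(c),
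$$|g_t^j(x)|\le1,\qquad|\bar g^j_t(x)|+\mathbb E_0[g^j_t(x)^2\mid\mathcal F_{t-1}]\le Cc_t(x).\tag{10}$$

**Step 3: sparse substitutes.** For $j=1,\dots,r$, we construct a sequence $v^j$ and a summary $Z_j$ from $Z_{j-1}$. Let $\tilde q_t$ be the law of $Y_t$ given $(\mathcal F_{t-1},Z_{j-1})$. Its support lies in that of $q_t$. Write $g_t(x,y)$ for the value of $g^j_t(x)$ when $Y_t=y$. Independently for each $t$, use fresh randomness as follows.

1. Draw $b_t\sim\mathrm{Bernoulli}(\xi)$.
2. Draw $Y'\sim\kappa_t:=(\tilde q_t+q_t)/2$, and put $u=\frac{\tilde q_t-q_t}{\tilde q_t+q_t}(Y')\in[-1,1]$.
3. Put $n=\lfloor1/\max\{|u|,k^{-1/2}\}\rfloor$. Let $\eta=n\operatorname{sgn}u$ with probability $|u|/n$, and $\eta=0$ otherwise. Given $Y'$, we have $\mathbb E\eta=u$, $\mathbb E\eta^2\le1$ and $\mathbb P(\eta\ne0)\le2(u^2+1/k)$.
4. Order $\mathcal X$ by $p_x^{A_t}(Y')$. By the definition of $f_i$, we can write $g_t(x,Y')=\alpha\varphi(x)-\beta$. Here $\alpha\in[0,1]$, the constant $\beta\in\{0,\frac12\}$ is fixed by $j$, and $\varphi$ is either zero or the restriction of $x\mapsto p_x^{A_t}(Y')$ to an interval of this order, scaled to have maximum one. Round $\alpha$ without bias to a neighbouring multiple $\hat\alpha$ of $1/k$.

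Set
$$v_t^j(x)=\frac{b_t}\xi\,\bar g^j_t(x)+2\eta\,\big(\hat\alpha\varphi(x)-\beta\big).$$
The second term has conditional mean $\sum_y(\tilde q_t-q_t)(y)\,g_t(x,y)$. Therefore
$$\mathbb E_0[v_t^j\mid\mathcal F,Z_{j-1}]=\mathbb E_0[g_t^j\mid\mathcal F_{t-1},Z_{j-1}]=:a_t^j.\tag{11}$$

Let $Z_j$ consist of $Z_{j-1}$ and two streams of messages. The first sends the action and decoys of round $t$ when $b_t=1$. The second sends $(A_t,Y',\varphi,\hat\alpha,\eta)$ when $\eta\ne0$. Then $Z_j$ determines $v^j$.

Consider one product in the expansion of
$$s_H(x)\,\sigma\,\mathbf 1_G(x)\,\mathrm{It}(g^r,\dots,g^j,v^{j-1},\dots,v^1),$$
in which $g^j$ is evaluated at time $t$. The sign $s_H(x)$ and the earlier factors are $\mathcal F_{t-1}$-measurable. The later factors, $\sigma$ and $G$ are functions of $Z_{j-1}$. By (11), replacing $g_t^j$ by $v_t^j$ leaves the expectation unchanged. Doing this for $j=1,\dots,r$ gives
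$$\Xi=\sum_x\nu(x)\,\mathbb E_0[s_H(x)\Psi(x)],\qquad\Psi(x):=\sigma\,\mathbf 1_G(x)\,\mathrm{It}(v^r(x),\dots,v^1(x)).\tag{12}$$
The vector $\Psi$ is a function of $Z_r$ alone.

**Step 4: the summary carries little information.** Put $\mathsf I_j=\mathsf I(Z_j;\mathcal F)$. By the chain rule,
$$\mathbb E_0\sum_t\mathrm{KL}(\tilde q_t\|q_t)\le\mathsf I_{j-1}.$$
Also $\mathbb E_{\kappa_t}u^2\le h^2(\tilde q_t,q_t)\le\mathrm{KL}(\tilde q_t\|q_t)$. So the second stream sends at most $2\mathsf I_{j-1}+2$ messages in expectation.

Given $(A_t,Y')$, there are at most $8k^4$ choices of $(\varphi,\hat\alpha,\eta)$. Let $\bar p^A$ be the average of $p_x^A$ over $\mathcal X$, so that $q_t\le k\bar p^{A_t}$. Apply (4) with $\varrho=\bar p^A(y)/(8mk^4)$. Each message contributes at most
$$\ln\Big(8mk^6\,\frac{\kappa_t}{q_t}(Y')\Big)\le\lambda+\ln_+\frac{\kappa_t}{eq_t}(Y').$$
By (3) and convexity, the last term has conditional mean at most $\mathrm{KL}(\tilde q_t\|q_t)$.

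The first stream obeys (7), and the two streams are independent given $(\mathcal F,Z_{j-1})$. Hence
$$\mathsf I_j\le\mathsf I_{j-1}+\big(1+\lambda^3M\Lambda\big)+\big(1+\lambda(2\mathsf I_{j-1}+2)+\mathsf I_{j-1}\big).$$
By induction,
$$\mathsf I_r\le\lambda^{2r+4}M\Lambda.\tag{13}$$

**Step 5: the substitutes are not large.** Fix $x$ and suppress it from the notation. Multiply every sequence by $\mathbf 1\{t\le\tau_x\}$. This leaves $\Psi(x)$ unchanged and preserves (10) and (11), and now $\sum_tc_t\le B\le\lambda$.

Fix $j$ and drop it from the superscripts. Put $X=\sum_tg_t^2$ and $e_t=\mathbb E_0[g_t^2\mid\mathcal F_{t-1},Z_{j-1}]$. By (10) and the bound $e^y\le1+2y$ on $[0,1]$, we have $\mathbb E_0e^X\le e^{CB}$. Thus $\|X\|_\lambda\le CB+\lambda\le C\lambda$. Inequality (6) then gives $\|\sum_te_t\|_\lambda\le C\lambda^2$.

Write $a=\bar g+(g-\bar g)-(g-a)$. First, $\|\bar g\|_*\le\sqrt\lambda\sum_t|\bar g_t|\le C\lambda^{3/2}$. The other two terms are martingale differences, for $(\mathcal F_t)$ and for $(\mathcal F_t)$ enlarged by $Z_{j-1}$, respectively. Their sums of squares are at most $2X+CB$ and $2X+2\sum_te_t$. The norm $\|\cdot\|_*$ is a Hilbert norm in which each coordinate vector has length at most $\sqrt\lambda$. So (5) with $p=2\lambda$ gives
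$$\big\|\,\|a\|_*\big\|_{2\lambda}\le C\lambda^{5/2}.$$

Given $(\mathcal F,Z_{j-1})$, the $v_t$ are independent with means $a_t$. Their second moments are at most $C(c_t+e_t+k^{-2})$. This follows from (10), the bound $c_t\le\xi$, and $\mathbb E[\eta^2\mid Y']\le1$. Hence
$$S_j:=1+\mathbb E_0\big[\|v^j\|_*^2\mid\mathcal F,Z_{j-1}\big]\le1+\|a\|_*^2+C\lambda\sum_t(c_t+e_t+k^{-2}),$$
and $\|S_j\|_\lambda\le C\lambda^5\le\lambda^6$.

Conditioning successively from $j=r$ down to $j=1$ shows that $\mathbb E_0\prod_j(\|v^j\|_*^2/S_j)\le1$. Apply Lemma 6, then Hölder's inequality with $\frac34=\frac12+\frac14$. Since $2r\le\lambda$,
$$\|\Psi(x)\|_{4/3}\le(2\sqrt\lambda)^r\Big\|\prod_jS_j^{1/2}\Big\|_4\le(2\sqrt\lambda)^r\prod_j\|S_j\|_\lambda^{1/2}\le\lambda^{4r}.\tag{14}$$

**Step 6: contradiction.** Let $\bar s(x)=\mathbb E_0[s_H(x)\mid Z_r]$. The signs $s_H(x)$ are independent and uniform. By Pinsker's inequality and superadditivity of information,
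$$\sum_x\mathbb E_0\,\bar s(x)^2\le2\sum_x\mathsf I(s_H(x);Z_r)\le2\,\mathsf I_r.$$
Since $|\bar s|\le1$ and $\max\nu\le1/(M^2\Lambda)$, bound (13) gives
$$\sum_x\nu(x)\,\mathbb E_0\,\bar s(x)^4\le2\lambda^{2r+4}/M.$$
In (12) we may replace $s_H(x)$ by $\bar s(x)$. Hölder's inequality, (14) and $M\ge\lambda^{40d}$ yield
$$\Xi\le\big(2\lambda^{2r+4}/M\big)^{1/4}\lambda^{4r}\le\lambda^{5d+2}M^{-1/4}\le\lambda^{-3d}.$$
For large $C_0$ this contradicts (9). ∎
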